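# Towards a Principled Choice of Generator Noise in Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Arjovsky and Bottou stabilize GANs by adding noise to the inputs of the discriminator, and they advise giving the generator's samples the same noise. We ask whether this is necessary when the discriminator is exactly optimal. Section 1 sets up the question. Section 2 characterizes the pairs of noises for which the true distribution is never linearly unstable. It follows that if the discriminator's noise has all exponential moments, any other generator noise makes training move away from a perfect generator in some problem. Section 3 measures the freedom left by heavier tails. For exponential tails of scale $\sigma$, the total variances of the two noises can differ by at most $\pi^2\sigma^2$ in any dimension, and this constant is attained. With multivariate Cauchy noise, the generator can go without noise exactly in dimensions at most five.

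## 1 Introduction

When the data distribution $\mathbb P_r$ and the generator's distribution $\mathbb P_g$ lie on low dimensional subsets of $\mathbb R^d$, a discriminator can usually separate them and passes back no useful gradient. The remedy of Arjovsky & Bottou (2017), also proposed by Sønderby et al. (2017), is to add a noise $\epsilon$ to everything the discriminator sees. If $Q_\theta$ is the density of $g_\theta(z)+\epsilon$, the optimal discriminator becomes

$$D_\theta=\frac{P_{r+\epsilon}}{P_{r+\epsilon}+Q_\theta}.$$

One must still decide where the generator queries this discriminator. If its samples carry an independent noise $\eta$, it follows the vector field

$$v(\theta)=-\mathbb E_{z,\eta}\Big[J_\theta g_\theta(z)^\top\,\nabla_x\log(1-D_\theta)\big(g_\theta(z)+\eta\big)\Big].\tag{1}$$

Arjovsky and Bottou compute (1) in two cases.

- In their Theorem 3.2, $\eta=0$. We call this the *clean* update.
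- In their Corollary 3.2, $\eta$ has the law of $\epsilon$. This *matched* update descends the Jensen-Shannon divergence of the noisy distributions.

They reject the clean update because a trained discriminator can be wrong on the null set where the samples lie. That objection concerns imperfect discriminators, and it does not apply to any $\eta$ with a density, however small. So it leaves the following open:

- Can a mismatch between $\eta$ and $\epsilon$ destabilize a perfect generator, even with the optimal discriminator?
- Which pairs $(\epsilon,\eta)$ are free of this defect?
- How different can the noises in such a pair be, and does the room grow with the dimension?

Earlier analyses treat the two cases above. Roth et al. (2017) turn matched noise into a gradient penalty. Nagarajan & Kolter (2017) and Mescheder et al. (2018) study GANs by linearizing at the true distribution, as we will, and the latter show how matched noise stabilizes the Dirac-GAN.

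The clean update has returned in drifting models (Deng et al., 2026). Up to the factor $D_\theta$, it is the Gaussian drifting field (Lai et al., 2026) and the kernel-gradient field of Esteban-Casadevall et al. (2026). Stéphanovitch & Aamari (2026) prove that the Gaussian field is not a gradient flow and can be very slow. They also prove that a multiscale version converges near uniform or Gaussian targets. We know of no earlier characterization of the stable pairs, or lower bound on the noise a generator needs.

For $\eta=0$, our criterion is a version of the *weighted positivity* that Maz'ya (2003) uses for elliptic equations. Eilertsen (1999; 2000) studied this property for ordinary differential operators and fractional Laplacians. We also borrow a classical principle: a translation invariant operator on a weighted $L^2$ space has an analytic symbol (Shields, 1974; Petkova, 2004).

## 2 Mismatch as a cause of instability

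Throughout, $\epsilon$ has a density $k$ whose Fourier transform is nonzero almost everywhere. This holds for Cauchy noise and, by analyticity, whenever $\mathbb Ee^{t\|\epsilon\|}<\infty$ for some $t>0$. The law of $\eta$ is arbitrary. We write $\epsilon'$ for a copy of $\epsilon$, and take $z,\epsilon,\epsilon',\eta$ independent. Put

$$Kf(x)=\mathbb Ef(x-\epsilon),\qquad Nf(x)=\mathbb Ef(x-\eta),$$

so that $K^*\psi(x)=\mathbb E\psi(x+\epsilon)$ and $N^*\psi(x)=\mathbb E\psi(x+\eta)$. For a weight $w$, let $\|f\|_w^2=\int|f|^2w$.

**Definition 2.1.** A *problem* is a prior on $z$ and a generator $g_\theta$, defined for $\theta$ near $0\in\mathbb R^n$, such that $g_0(z)\sim\mathbb P_r$ and the following hold.

- (a) The map $\theta\mapsto g_\theta(z)$ is $C^1$, with Jacobian bounded uniformly in $(\theta,z)$.
- (b) $Q_\theta>0$, and $L_\theta=\log(Q_\theta/Q_0)$ has derivatives $\partial_\theta L$ and $\nabla_x\partial_\theta L$ that are bounded and continuous in $(\theta,x)$.
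- (c) $Q_0$ is $C^1$, both $Q_0$ and $\nabla Q_0$ are bounded, and $\mathbb E\|\nabla\log Q_0(g_0(z)+\eta)\|<\infty$.

If $\log k$ has bounded continuous first and second derivatives, as for logistic or Cauchy noise, then (a) implies (b) and (c). For such noise every data distribution is covered, including those on manifolds.

**Lemma 1.** *In every problem, $v(\theta)=-\frac12A\theta+o(\|\theta\|)$, where*

$$A=\mathbb E\big[J_\theta g_0(z)^\top\,\nabla_x\partial_\theta L_0(g_0(z)+\eta)\big].$$

*If $z$ has a smooth positive density $p$ on $\mathbb R^d$, and $g_\theta(z)=z+\theta u(z)$ with $\theta\in\mathbb R$ and $u\in C_c^\infty$, then*

$$A=\int\frac{Kf\cdot Nf}{Kp},\qquad f=-\operatorname{div}(pu).\tag{2}$$

*When $\nabla\log p$ is bounded, such a generator satisfies (a)–(c) for all noises.*

*Proof.* See Appendix A. ∎

**Definition 2.2.** The pair $(\epsilon,\eta)$ is **safe** if there is no problem in which $A$ has an eigenvalue with negative real part.

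With one parameter, $A<0$ means that $\theta v(\theta)\ge c\theta^2$ near $0$, for some $c>0$. Training then moves exponentially fast away from the perfect generator.

### 2.1 The stability theorem

The data enter (2) through a denominator. The next lemma moves them to the numerator, where they enter linearly, so that a single data point is enough to test all of them.

**Lemma 2.** *For a weight $w$ bounded above and away from $0$, consider the statements*

$$(\mathrm I_w)\quad\int\frac{Kf\cdot Nf}{w}\ge0,\qquad\qquad(\mathrm{II}_w)\quad\int K^*\psi\cdot N^*\psi\;w\ge0,$$

*required for all real $f,\psi\in L^2$. If $(\mathrm I_1)$ or $(\mathrm{II}_1)$ holds, then $(\mathrm I_w)$ and $(\mathrm{II}_w)$ are equivalent for every such $w$.*

*Proof.* See Appendix A. ∎

**Theorem 2.1 (Safe pairs).** *The following are equivalent.*

1. *The pair $(\epsilon,\eta)$ is safe.*
2. *In every problem, $a^\top Aa\ge0$ for all $a\in\mathbb R^n$.*
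3. *For every bounded measurable $\psi:\mathbb R^d\to\mathbb R$,*

$$\mathbb E\big[\psi(\epsilon+\epsilon')\,\psi(\epsilon+\eta)\big]\ge0.\tag{3}$$

*If they fail, there is a one-parameter problem with a smooth positive data density and $A<0$.*

*Proof.* Clearly 2 implies 1.

Suppose that $A\ge0$ in all the one-parameter problems of Lemma 1. We prove 3, which also gives the last assertion. Let $\mathcal C$ be the cone of smooth, positive, integrable functions $p$ with $\nabla\log p$ bounded. Its members are bounded. Every $f\in C_c^\infty$ with $\int f=0$ is the divergence of a $C_c^\infty$ field. Hence the integral in (2) is nonnegative for all such $f$ and all $p\in\mathcal C$.

Fix a density $p\in\mathcal C$ and $c>0$, and let $P=Kp$. Apply this inequality to $p+c\,q(\cdot/R)\in\mathcal C$, where $q(x)=\exp(1-\sqrt{1+\|x\|^2})$. Since $|Kf|\le CP$, the integrands are dominated by $C|Nf|$. Letting $R\to\infty$ gives

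$$\int\frac{Kf\cdot Nf}{P+c}\ge0.$$

These $f$ are dense in $L^2$, so $(\mathrm I_{P+c})$ holds. Multiplying by $c$ and letting $c\to\infty$ gives $(\mathrm I_1)$. Lemma 2 now gives $(\mathrm{II}_{P+c})$. Letting $c\to0$, we obtain for $\psi\in C_c$ and an independent $X\sim p$ that

$$\mathbb E\big[\psi(X+\epsilon+\epsilon')\,\psi(X+\epsilon+\eta)\big]\ge0.$$

Shrinking $p$ to the origin proves (3) for $\psi\in C_c$. These functions are dense in $L^2$ of the sum of the laws of $\epsilon+\epsilon'$ and $\epsilon+\eta$, so 3 follows.

Now assume 3, and fix a problem and a vector $a$. Put

$$P=Q_0,\qquad X=g_0(z),\qquad U=J_\theta g_0(z)a,\qquad F=a\cdot\partial_\theta L_0.$$

Apply (3) to the translates of $\psi\in C_c$, and integrate against $\mathbb P_r$ and against Lebesgue measure. By density this gives $(\mathrm{II}_1)$ and $(\mathrm{II}_{P+c})$, and hence $(\mathrm I_{P+c})$.

Let $W_s$ be independent, with a smooth density $\rho_s$ supported in the ball of radius $s$. The function $f_s(x)=-\mathbb E[U\cdot\nabla\rho_s(x-X)]$ is bounded and integrable. It is the derivative in direction $a$ of the density of $g_\theta(z)+W_s$, so $Kf_s=(FP)*\rho_s$. With $G_s=Kf_s/(P+c)$, integration by parts gives

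$$0\le\int G_s\,Nf_s=\mathbb E\big[U\cdot\nabla G_s(X+W_s+\eta)\big].$$

As $s\to0$, the gradients $\nabla G_s$ stay bounded and converge locally uniformly to

$$\nabla\frac{FP}{P+c}=\frac{P}{P+c}\nabla F+\frac{cP}{(P+c)^2}\,F\,\nabla\log P.$$

Let $s\to0$ and then $c\to0$, using (c) for domination. We get $a^\top Aa=\mathbb E[U\cdot\nabla F(X+\eta)]\ge0$. ∎

Condition (3) passes to linear images of the pair. By separating real and imaginary parts, it is also equivalent to each of the following, for all bounded complex $\psi$:

$$\operatorname{Re}\int\overline{K^*\psi}\;N^*\psi\;k\ge0,\qquad\qquad\|(K^*-N^*)\psi\|_k\le\|(K^*+N^*)\psi\|_k.\tag{4}$$

### 2.2 The consequences for light tails

For $\zeta\in\mathbb C^d$ write $M_\epsilon(\zeta)=\mathbb Ee^{\zeta\cdot\epsilon}$, and likewise $M_\eta$. Let $\Omega$ be the interior of the convex set $\{u\in\mathbb R^d:M_\epsilon(2u)<\infty\}$.

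**Theorem 2.2.** *Suppose that (3) holds and $0\in\Omega$. Then $M_\eta$ is finite on $\Omega$, and on the tube $\Omega+i\mathbb R^d$,*

$$M_\eta=H\,M_\epsilon\quad\text{with } H \text{ holomorphic and }\operatorname{Re}H>0.\tag{5}$$

*Proof.* Let $e_\zeta(x)=e^{\zeta\cdot x}$. The map $\zeta\mapsto e_\zeta$ is holomorphic from the tube into $L^2(k)$. Choose a real ball $B$ around $0$ such that $M_\epsilon+M_\eta\ne0$ on $iB$, and define there

$$c=\frac{M_\epsilon-M_\eta}{M_\epsilon+M_\eta}.$$

Apply (4) to linear combinations of the $e_\zeta$ with $\zeta\in iB$. It shows that $e_\zeta\mapsto c(\zeta)e_\zeta$ extends to a contraction $C$ on their closed span. Extend $C$ by zero on the orthogonal complement.

For $f,g\in L^2(k)$, the identity

$$\langle Ce_\zeta,f\rangle\langle e_\zeta,g\rangle=\langle Ce_\zeta,g\rangle\langle e_\zeta,f\rangle$$

holds on $iB$, and so on the whole tube by analytic continuation. Thus every $e_\zeta$ is an eigenvector of $C$. Its eigenvalue $c(\zeta)$ has modulus at most $1$. It is holomorphic, because near any $\zeta_0$ it equals $\langle Ce_\zeta,e_{\zeta_0}\rangle/\langle e_\zeta,e_{\zeta_0}\rangle$. Since $c(0)=0$, the maximum principle gives $|c|<1$. Hence $H=(1-c)/(1+c)$ has positive real part, and $M_\eta=HM_\epsilon$ on $iB$.

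We now use a classical fact (Lukacs, 1970, Theorem 7.1.1). Suppose that $\mathbb Ee^{\lambda Y}$ agrees, for small imaginary $\lambda$, with a function holomorphic on a strip $a<\operatorname{Re}\lambda<b$ containing $0$. Then $\mathbb Ee^{tY}<\infty$ for $a<t<b$.

For $u\in\Omega$, apply this to $Y=u\cdot\eta$ and the function $(HM_\epsilon)(\lambda u)$. It gives $M_\eta(u)<\infty$. So $M_\eta$ is holomorphic on the tube, and (5) holds throughout it. ∎

**Corollary 2.1 (The noises must match).** *If $\mathbb Ee^{u\cdot\epsilon}<\infty$ for all $u\in\mathbb R^d$, then $(\epsilon,\eta)$ is safe if and only if $\eta$ has the law of $\epsilon$. Conversely, if $k$ is log-concave and some exponential moment is infinite, there is a safe $\eta$ with a different law.*

*Proof.* The matched pair is safe, since (3) then reads $\|K^*\psi\|_k^2\ge0$. If the pair is safe and $\Omega=\mathbb R^d$, the function $c$ above is entire and bounded. By Liouville's theorem $c=0$, so $M_\eta=M_\epsilon$.

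For the converse, write $k=e^{-V}$ with $V$ convex and lower semicontinuous, and suppose $M_\epsilon(u)=\infty$. Then $V(x)-u\cdot x$ has an unbounded sublevel set, since otherwise it would grow at least linearly. It is therefore nonincreasing along some direction $h\ne0$ (Rockafellar, 1970, Section 8). Hence $k(x)\ge t\,k(x-h)$ for all $x$ and some $t\in(0,1)$.

Give $\eta$ the density $(k-t\,k(\cdot-h))/(1-t)$. This differs from $k$, because a density cannot be periodic. With $\varphi=K^*\psi$ we have $N^*\psi=(\varphi-t\varphi(\cdot+h))/(1-t)$ and $\|\varphi(\cdot+h)\|_k\le t^{-1/2}\|\varphi\|_k$. By Cauchy–Schwarz, the left side of (3) is at least $\frac{1-\sqrt t}{1-t}\|\varphi\|_k^2$. ∎

For Gaussian noise of any covariance, and for any clipped noise with a density, **the matched update is therefore the only safe one**. In high dimension the failure is already visible with Gaussian data and a cubic generator.

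**Theorem 2.3.** *Let $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $\eta\sim\mathcal N(0,\tau^2I)$, with $\tau\ge0$. Let $z\sim\mathbb P_r=\mathcal N(0,s^2I_m)$ on an $m$-dimensional subspace, with $s>0$. If*

$$\frac{|\tau^2-\sigma^2|}{s^2+\sigma^2}>\frac{2}{\sqrt{m+2}},$$

*then $A<0$ for a generator $g_\theta(z)=z+\theta(c_1+c_2\|z\|^2)z$, with the perturbation cut off outside a large ball.*

*Proof.* The directions normal to the subspace cancel in $L_\theta$, so we may take $d=m$. Let $\gamma_t$ be the density of $\mathcal N(0,tI)$. Put $a=s^2+\sigma^2$, $\mu=m/2$ and $y_0=(\tau^2-\sigma^2)/a$. The function

$$f=(\alpha a\,\partial_t+a^2\partial_t^2)\gamma_t\big|_{t=s^2}$$

equals $-\operatorname{div}(\gamma_{s^2}u)$ for a field $u$ of the stated form, because $\partial_t\gamma_t=\frac12\Delta\gamma_t$. A Gaussian integral gives

$$\int\frac{\gamma_{a(1+x)}\,\gamma_{a(1+y)}}{\gamma_a}=(1-xy)^{-\mu}.$$

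Applying $(\alpha\partial_x+\partial_x^2)(\alpha\partial_y+\partial_y^2)$ at $(0,y_0)$, the integral in (2) equals

$$\mu\alpha^2+2\mu(\mu+1)\alpha y_0+2\mu(\mu+1).$$

For $\alpha=-(\mu+1)y_0$ this is $\mu(\mu+1)\big(2-(\mu+1)y_0^2\big)$, which is negative.

Now replace $u$ by $u\,\chi(\cdot/R)$, where $\chi$ is a smooth cutoff. Conditions (a)–(c) hold, since $(Q_\theta-Q_0)/Q_0$ and its derivatives have Gaussian decay. The corresponding $f_R$ converge pointwise to $f$, and $|f_R|\le C(1+\|x\|^4)\gamma_{s^2}$ uniformly in $R\ge1$. The integrands in (2) are thus dominated by $C(1+\|x\|^8)\gamma_{s^2+\tau^2}$. Hence $A<0$ for large $R$. ∎

For example, when $\sigma=s$, the clean update repels this generator from the truth as soon as $m\ge15$.

## 3 Towards heavier tails and cleaner samples

Corollary 2.1 shows that exponential tails leave the generator some freedom. For two standard noises we can describe all of it, because Theorem 2.2 has a converse.

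**Theorem 3.1.** *Let $\epsilon$ have independent coordinates, each with the logistic density $1/(2+2\cosh x)$ or the hyperbolic secant density $1/(\pi\cosh x)$. Then $\Omega=(-\frac12,\frac12)^d$, and $(\epsilon,\eta)$ is safe if and only if (5) holds.*

*Proof.* Only sufficiency remains. Expanding the product, $1/k$ is a positive combination of finitely many functions $e^{2u\cdot x}$ with $u\in\overline\Omega$. Put $c=(1-H)/(1+H)$. Then $|c|<1$ and $(M_\epsilon+M_\eta)c=M_\epsilon-M_\eta$.

For $f\in C_c^\infty$ let $\Phi(\zeta)=\int e^{\zeta\cdot x}f(x)\,dx$, and for $0<r\le1$ define

$$f_r(x)=(2\pi)^{-d}\int e^{-i\xi\cdot x}\,c(ir\xi)\,\Phi(i\xi)\,d\xi.$$

The function $\Phi$ decreases rapidly in the closed tube. So for $r<1$ we may shift the contour from $i\xi$ to $u+i\xi$, for any $u\in\overline\Omega$. Plancherel's theorem then gives $\int e^{2u\cdot x}|f_r|^2\le\int e^{2u\cdot x}|f|^2$. Summing, $\|f_r\|_{1/k}\le\|f\|_{1/k}$. Since $f_r\to f_1$ in $L^2$, Fatou's lemma extends this bound to $r=1$.

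By construction $(K+N)f_1=(K-N)f$. For $\psi\in C_c$, with the unweighted inner product,

$$|\langle(K^*-N^*)\psi,f\rangle|=|\langle(K^*+N^*)\psi,f_1\rangle|\le\|(K^*+N^*)\psi\|_k\,\|f\|_{1/k}.$$

Taking the supremum over $f$ gives (4) for $\psi\in C_c$, and density gives the rest. ∎

Take hyperbolic secant noise, for which $M_\epsilon(\zeta)=\prod_j1/\cos(\pi\zeta_j/2)$, and let the generator omit it on $\ell$ pixels. Then $H=\prod_{j\le\ell}\cos(\pi\zeta_j/2)$, and the argument of each factor ranges over $(-\pi/4,\pi/4)$. So the generator may skip two pixels but not three, whatever the size of the image. The next theorem gives the general form of this limit.

**Theorem 3.2 (A sharp bound in every dimension).** *Let $(\epsilon,\eta)$ be safe, and suppose that $\mathbb Ee^{t\,u\cdot\epsilon}<\infty$ for $|t|<1/\sigma$. Then*

$$|\operatorname{Var}(u\cdot\eta)-\operatorname{Var}(u\cdot\epsilon)|\le\pi^2\sigma^2.$$

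*If the hypothesis holds for all $u\in\{\pm1\}^d$, then*

$$|\operatorname{tr}\operatorname{Cov}\eta-\operatorname{tr}\operatorname{Cov}\epsilon|\le\pi^2\sigma^2.$$

*Both bounds are attained for every $d$.*

*Proof.* We may assume $u\neq0$ and, by scaling, $\sigma=1$. Apply Theorem 2.2 to $(u\cdot\epsilon,u\cdot\eta)$. On the strip $|\operatorname{Re}\zeta|<\frac12$, the function

$$h(\zeta)=\tfrac12\big(\log H(\zeta)+\log H(-\zeta)\big)$$

satisfies $|\operatorname{Im}h|<\pi/2$. Near $0$, $\log H$ is a difference of cumulant generating functions. So $h(\zeta)=\frac\delta2\zeta^2+O(\zeta^4)$, where $\delta$ is the difference of the variances.

The map $w=\tan(\pi\zeta/2)$ sends the strip conformally onto the unit disc. As a function of $w$, $\tanh(h/2)$ maps the disc into itself, and

$$\tanh(h/2)=\frac{\delta}{\pi^2}\,w^2+O(w^4).$$

Cauchy's estimate gives $|\delta|\le\pi^2$. Averaging $\delta$ over all sign vectors $u$ gives the second bound.

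For equality, take hyperbolic secant noise. Let $\eta$ be a copy of $\epsilon$ with $2Y$ added to its first coordinate, where $Y$ is an independent hyperbolic secant variable. Then $H=1/\cos(\pi\zeta_1)$ has positive real part on the tube, so the pair is safe by Theorem 3.1. Finally, $\operatorname{Var}(2Y)=\pi^2$. ∎

For independent logistic noise of scale $\sigma$, the total variance is $d\pi^2\sigma^2/3$. The generator may thus depart from it by **at most three pixels' worth of variance**.

One might hope that heavier tails allow a mismatch proportional to $d$. For noise drawn independently at each pixel, they do not.

**Theorem 3.3.** *Let $(\epsilon,\eta)$ be safe, where $\epsilon$ has independent coordinates and $\eta$ has any joint law. Let $\chi_j$ and $\tilde\chi_j$ be the characteristic functions of $\epsilon_j$ and $\eta_j$. Then*

$$\sum_{j=1}^d\ \sup_{\xi\in\mathbb R}\ |\chi_j(\xi)|\,|\tilde\chi_j(\xi)-\chi_j(\xi)|\le8.$$

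*Proof.* Fix frequencies $\xi_j$, and discard the coordinates where $\xi_j=0$ or $\chi_j(\xi_j)=0$. For the others, $\rho_j=|\chi_j(\xi_j)|$ lies in $(0,1)$, because $\epsilon_j$ has a density.

Consider the span of $1$ and $e^{i\xi_jx}$ in $L^2$ of the law of $\epsilon_j$. Let $\Pi_j$ be the projection on this plane that kills $1$ and fixes $e^{i\xi_jx}$. Its norm is $(1-\rho_j^2)^{-1/2}\ge1+\rho_j^2/2$. By the elliptical range theorem (Horn & Johnson, 1991, Section 1.3), the values $\langle\Pi_j\varphi,\varphi\rangle$ over unit vectors $\varphi$ fill the ellipse $|w|+|w-1|\le\|\Pi_j\|$. This ellipse contains the disc $|w|\le\rho_j^2/4$.

Given $w_j$ in that disc, choose a unit vector $\varphi_j=\alpha_j+\beta_je^{i\xi_jx}$ that attains it. Put

$$\psi(x)=\prod_j\Big(\alpha_j+\beta_j\frac{e^{i\xi_jx_j}}{\chi_j(\xi_j)}\Big),\qquad Y_j=\frac{e^{i\xi_j\eta_j}}{\chi_j(\xi_j)}-1.$$

Then $K^*\psi(x)=\prod_j\varphi_j(x_j)$ and $\psi(x+\eta)=\prod_j(\varphi_j+Y_j\Pi_j\varphi_j)(x_j)$. Condition (4) becomes

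$$\operatorname{Re}\,\mathbb E\prod_j(1+w_jY_j)\ge0.$$

Take $w_j=\lambda\omega_j\rho_j^2/4$, where $|\omega_j|=1$ and $\omega_j\mathbb EY_j\ge0$. The expectation is then a polynomial $q(\lambda)$ with $q(0)=1$ and $\operatorname{Re}q\ge0$ on the closed unit disc. As in Carathéodory's lemma,

$$\frac14\sum_j\rho_j^2\,|\mathbb EY_j|=q'(0)=\frac1\pi\int_0^{2\pi}e^{-it}\operatorname{Re}q(e^{it})\,dt\le2.$$

Taking the supremum over each $\xi_j$ finishes the proof. ∎

A coordinate with $\eta_j=0$ contributes at least $1/4$, as one sees at a frequency where $|\chi_j|=1/2$. So no such noise lets the generator skip more than 32 pixels.

The remaining example of Arjovsky and Bottou is the power law $\|x\|^{-(d+1)}$ in their Corollary 3.1. Its natural normalizable version is the multivariate Cauchy density, which has neither exponential moments nor, for $d\ge2$, independent coordinates. We settle its clean update with the following inequality. The exponent 3 also appears in Eilertsen (1999), who showed that $(1-d^2/dx^2)^m$ has weighted positivity exactly for $m=0,1,2,3$.

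**Lemma 3.** *For every real Schwartz function $f$ on $\mathbb R^5$, we have $\int e^{-\|x\|}f\,(1-\Delta)^3f\ge0$.*

*Proof.* See Appendix A. ∎

**Theorem 3.4.** *For $k(x)\propto(1+\|x\|^2)^{-(d+1)/2}$, the pair $(\epsilon,0)$ is safe if and only if $d\le5$.*

*Proof.* By (4) and density, the pair is safe if and only if $\operatorname{Re}\langle k*\psi,k\psi\rangle\ge0$ for all complex Schwartz functions $\psi$. Recall that $\hat k(\xi)=e^{-\|\xi\|}$.

Let $d=5$ and $f=\widehat{k\psi}$. Then $\hat\psi$ is a positive multiple of $(1-\Delta)^3f$. By Plancherel's theorem, our quantity is a positive multiple of $\operatorname{Re}\int e^{-\|\xi\|}\bar f\,(1-\Delta)^3f$. This is nonnegative by Lemma 3, applied to the real and imaginary parts of $f$. The Cauchy laws in lower dimensions are marginals of this one, so they satisfy (3) too.

Conversely, $\langle k*\psi,k\psi\rangle$ is a positive multiple of $\langle\hat k\hat\psi,\hat k*\hat\psi\rangle$. So if the pair is safe, (3) also holds with $\eta=0$ for the noise density proportional to $e^{-\|x\|}$. For that noise, Theorem 2.2 along one axis says that $(1-\zeta^2)^{(d+1)/2}$ has positive real part when $|\operatorname{Re}\zeta|<\frac12$.

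Take $\zeta=t+i\sqrt3/2$. As $t$ goes from $0$ to $\frac12$, the argument of $1-\zeta^2$ moves continuously from $0$ to $-\pi/6$. Hence $\frac{d+1}2\cdot\frac\pi6\le\frac\pi2$, which means $d\le5$. ∎

## A Proofs of the lemmas

*Proof of Lemma 1.* Since $D_\theta=1/(1+e^{L_\theta})$ and $L_0=0$,

$$\nabla_x\log(1-D_\theta)=D_\theta\nabla_xL_\theta=D_\theta\int_0^1(\nabla_x\partial_\theta L)_{t\theta}\,\theta\,dt.$$

As $\theta\to0$, $D_\theta\to\frac12$ uniformly. Bounded convergence in (1) gives the expansion.

For $g_\theta(z)=z+\theta u(z)$, the density $q_\theta$ of $g_\theta(z)$ is smooth in $(\theta,x)$ for small $\theta$. It equals $p$ outside a fixed compact set, and $\partial_\theta q_0=f$. Thus $\partial_\theta L_0=Kf/Kp$, and integration by parts in $z$ gives (2).

Suppose that $\nabla\log p$ is bounded. Then $p$ is bounded, $q_\theta\ge p/2$ for small $\theta$, and $|\partial_\theta q|$, $\|\nabla q\|$ and $\|\nabla\partial_\theta q\|$ are at most $Cp$. Convolution with $k$ preserves these inequalities, which gives (b) and (c). Condition (a) is immediate. ∎

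*Proof of Lemma 2.* Put $S=K+N$ and $T=K-N$. These operators commute. Statement $(\mathrm I_w)$ says $\|Tf\|_{1/w}\le\|Sf\|_{1/w}$, and $(\mathrm{II}_w)$ says $\|T^*\psi\|_w\le\|S^*\psi\|_w$.

By Plancherel's theorem, either statement for $w=1$ gives $\operatorname{Re}(\overline{M_\epsilon}M_\eta)\ge0$ on $i\mathbb R^d$. Hence $|M_\epsilon+M_\eta|\ge|M_\epsilon|>0$ almost everywhere there. So $S$ and $S^*$ have dense range in $L^2$.

If $(\mathrm I_w)$ holds, then

$$|\langle T^*\psi,Sf\rangle|=|\langle S^*\psi,Tf\rangle|\le\|S^*\psi\|_w\,\|Sf\|_{1/w}.$$

The weighted norms are equivalent to that of $L^2$, so density of the range gives $(\mathrm{II}_w)$. For the converse, exchange $(S,T,w)$ with $(S^*,T^*,1/w)$. ∎

*Proof of Lemma 3.* The integral splits over an orthonormal basis of spherical harmonics. Let $F(r)$ be the coefficient of $f$ along a harmonic of degree $l$. Put

$$u=r^2e^{-r/2}F,\qquad n=(l+1)(l+2)\ge2,\qquad V=\frac n{r^2},\qquad\mathcal L=-\partial_r^2+\tfrac34+V.$$

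In terms of $u$, the operator $1-\Delta$ becomes $\mathcal L-\partial_r$. The contribution of this harmonic is $E=\langle u,(\mathcal L-\partial_r)^3u\rangle$ in $L^2(0,\infty)$.

Each $(\mathcal L-\partial_r)^ju$ is $r^2$ times a smooth, rapidly decreasing function on $[0,\infty)$. In particular, $w=\mathcal Lu$ and $u'$ are smooth and $O(r)$, while $w-u'=O(r^2)$. Hence all integrals below converge and all boundary terms vanish.

Let $b(\varphi,\psi)=\int\varphi'\psi'+(\frac34+V)\varphi\psi$. Moving one factor to the left,

$$E=\langle w+u',(\mathcal L-\partial_r)(w-u')\rangle=b(w,w)-b(u',u')+2\langle w,u''\rangle.$$

With $y=w-\frac32u$, integration by parts gives

$$\begin{aligned}
-b(u',u')&=\langle w,u''\rangle-\tfrac12\int V''u^2,\\
b(y,y)&=b(w,w)+3\langle w,u''\rangle-3\langle w,Vu\rangle,\\
\langle w,Vu\rangle&=\int Vu'^2+\big(\tfrac34V+V^2-\tfrac12V''\big)u^2.
\end{aligned}$$

Substituting these, and using $V''=6n/r^4$,

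$$E=b(y,y)+3n\int\Big(\frac{u'^2}{r^2}+(n-4)\frac{u^2}{r^4}+\frac34\frac{u^2}{r^2}\Big).$$

Finally, $\int(u'^2/r^2-2u^2/r^4)=\int((u/r)')^2\ge0$. Since $n\ge2$, we get $E\ge0$. ∎

## B Remarks on scope

- **Other losses.** The $-\log D$ loss replaces $D_\theta\nabla L_\theta$ in (1) by $(1-D_\theta)\nabla L_\theta$, and the difference of smoothed scores replaces it by $\nabla L_\theta$. The linearization changes at most by a positive factor, so all our results apply to both.
- **What safety gives.** Safety excludes linear instability at the truth, with an exactly optimal discriminator. It does not imply global convergence.
- **What its failure gives.** An unsafe pair fails in some problem, and may behave well in others. Extra parameters do not remove the bad direction: if $a^\top Aa<0$, then $(aa^\top+tI)A$ has a negative eigenvalue for small $t>0$. So any generator containing that direction is unstable under some positive definite preconditioner.
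- **What remains open.** Theorem 2.1 also applies to dependent noise without exponential moments. For such noise we have solved (3) only in the case of Theorem 3.4. We do not know the best constant in Theorem 3.3.
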